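# How many scales can DRAM use? Sharp limits for multi-stage delayed rejection

Claude

*Autonomous unpublished manuscript*

**Abstract** The DRAM sampler follows a rejected Gaussian proposal with rescaled ones, all centred at the current state. We determine how much $m$ such stages can achieve, in a fixed dimension $d\ge2$, when the target has mass on length scales that differ by a large factor $R$. Under the standard acceptance rule, $m$ stages are worth only $1+\lfloor\log_2m\rfloor$ scales. For fixed $m$, on an explicit unimodal target, the best scale factors give a worst-case integrated autocorrelation time $R^{\theta+o(1)}$, where $\theta=2d/(2+(d+2)\lfloor\log_2m\rfloor)$. This exponent is attained by arranging the scales in the order $1,2,1,3,1,2,1,4,\dots$, while decreasing scales never improve on the exponent of two stages. When $m$ is optimized too, the cost of an effective sample is $\exp(\Theta(\sqrt{\log R}))$. A change in the acceptance rule makes it polynomial in $\log R$. The underlying lower bounds hold for general multiscale targets.

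**Keywords** Adaptive Markov chain Monte Carlo · Delayed rejection · Asymptotic variance · Multiscale distributions · Palindromes

## 1 Introduction and motivation

A random walk Metropolis sampler works well only if its steps are comparable to the length scale of the target $\pi$. The Adaptive Metropolis (AM) algorithm of Haario et al. (2001) learns one global scale and shape. Delayed rejection (DR) (Tierney and Mira, 1999; Mira, 2001) tries several proposals within one step. The DRAM algorithm of Haario et al. (2006) combines the two: stage $i$ of $m$ uses the adapted covariance multiplied by a factor $\gamma_i$.

Haario et al. (2006) analyse and test two stages. For general $m$ they leave the factors to the user and recommend decreasing them. They also argue that trying kernels in a hierarchy is an advantage over mixing them. It is natural to expect that $m$ stages can serve $m$ different scales, which would help precisely where no single covariance fits the target.

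We show that the correct number is $1+\lfloor\log_2m\rfloor$. Throughout, the dimension $d\ge2$ is fixed. Proposals are Gaussian and centred at the current state, and their covariances do not depend on the rejected candidates. Put
$$\theta_k=\frac{2d}{2+(d+2)k},\qquad k=0,1,2,\dots\tag{1}$$
Consider the density proportional to $(|x|\vee R^{-1})^{-d}$ on the unit ball. For fixed $m$ and $R\to\infty$, we prove that the least achievable worst-case integrated autocorrelation time of DRAM is $R^{\theta_k+o(1)}$, where

- $k=1$ if $m\ge2$ and the scale factors are non-increasing;
- $k=\lfloor\log_2m\rfloor$ if the scale factors are unrestricted;
- $k=m-1$ if the acceptance rule is changed so that the backward path meets the rejected candidates in their original order.

If $m$ is free and every candidate is charged for, the standard rule costs $\exp(\Theta(\sqrt{\log R}))$ per effective sample on this target. The changed rule, and also plain random mixing of scales, cost at most a power of $\log R$. Our lower bounds use only two probabilities of the target, and the bound on the cost allows an arbitrary covariance matrix at every stage.

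The closest earlier observation is due to Trias et al. (2009). They noticed that the reversed path in the DR formula penalizes a large jump followed by small ones, computed the expected loss in the log proposal ratio, and used mixture proposals to reduce it. Bédard et al. (2014) studied two-stage DR for product targets of growing dimension. Pozza and Zanella (2024) proved that a reversible sampler with $m$ candidates gains at most a factor $m$ over Metropolis-Hastings with the mixed proposal. Such a comparison ignores how the candidate is selected, and for our example it can give only the exponent $\theta_{m-1}$. Geometrically decreasing step sizes have been used successfully on multiscale targets by Modi et al. (2021), with Hamiltonian proposals and a different acceptance rule. To our knowledge, the logarithmic limit and the optimal schedule are new.

Sections 2 and 3 describe DR and reduce the efficiency of DRAM to that of a fixed kernel. Section 4 introduces the schedules. The lower bounds are proved in Section 5, and Section 6 gives the example that matches them.

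## 2 Delayed rejection

Let $\pi$ be a probability density on $\mathbb R^d$, and let $q_i(x,\cdot)$ be the density of $N(x,C^i)$, $i=1,\dots,m$. From the state $y_0$, candidates $y_i\sim q_i(y_0,\cdot)$ are drawn until one is accepted or all $m$ have failed. The $i$th is accepted with probability $1\wedge N_i/D_i$, where
$$D_1=\pi(y_0)q_1(y_0,y_1),\qquad D_{i+1}=q_{i+1}(y_0,y_{i+1})\,(D_i-N_i)_+ .\tag{2}$$
Both $D_i$ and $N_i$ are functions of $(y_0,\dots,y_i)$. The *standard rule*, which is formula (3) of Haario et al. (2006), reverses the whole path:
$$N_i(y_0,\dots,y_i)=D_i(y_i,y_{i-1},\dots,y_1,y_0).$$
We compare it with the *same-order rule*, which exchanges only the end points:
$$N_i(y_0,\dots,y_i)=D_i(y_i,y_1,\dots,y_{i-1},y_0).$$
The rules agree for $i\le2$. The freedom to choose the backward path goes back to Green and Mira (2001), see also Andrieu et al. (2020), and we claim no novelty for the validity of the second rule.

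The same-order rule needs no extra target evaluations. Indeed, set $W_0=\pi$ and $W_j(z)=q_j(z,y_j)(W_{j-1}(z)-W_{j-1}(y_j))_+$. By induction, its acceptance probability is $1\wedge W_{i-1}(y_i)/W_{i-1}(y_0)$.

Under either rule, the stationary density of moves from $x$ to $y$ at stage $i$ is
$$F_i(x,y)=\int(D_i\wedge N_i)(x,y_1,\dots,y_{i-1},y)\,dy_1\cdots dy_{i-1}.$$
This function is symmetric, so the transition kernel $Q$ is reversible. By (2), $D_i\le\pi(y_0)\prod_{j\le i}q_j(y_0,y_j)$, and hence
$$F_i(x,y)\le(\pi(x)\wedge\pi(y))\,q_i(x,y).\tag{3}$$

Define
$$\mathcal E_i(f)=\frac12\iint F_i(x,y)(f(x)-f(y))^2\,dx\,dy,\qquad \mathcal E=\sum_{i=1}^m\mathcal E_i,$$
$$\operatorname{gap}(Q)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \tau(Q)=\frac2{\operatorname{gap}(Q)}-1 .$$
Let $v(f,Q)$ be the asymptotic variance of the ergodic average of $f$. When the gap is positive, the spectral formula for $v$ (Kipnis and Varadhan, 1986) shows that $\tau(Q)$ is the supremum of $v(f,Q)/\operatorname{Var}_\pi f$ over bounded $f$. Thus $\tau$ is the worst-case integrated autocorrelation time. Indicators of small sets show that the gap is at most 1, so
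$$1/\operatorname{gap}(Q)\le\tau(Q)\le2/\operatorname{gap}(Q).$$
We write $T(Q)$ for the mean number of candidates in a stationary step. The product $T\tau$ is the cost of an effective sample.

For the standard rule, (3) can be improved. For $0<\beta<1$, the inequality $D_i\wedge N_i\le D_i^\beta N_i^{1-\beta}$ gives
$$F_i(x,y)\le\pi(x)^\beta\pi(y)^{1-\beta}q_i(x,y)\prod_{j=1}^{i-1}\int q_j(x,z)^\beta q_{i-j}(y,z)^{1-\beta}\,dz.\tag{4}$$
If $C^j=aI_d$ and $C^{i-j}=bI_d$, completing the square shows that the $j$th integral equals
$$\left(\frac{a^{1-\beta}b^\beta}{(1-\beta)a+\beta b}\right)^{d/2}\exp\left(-\frac{\beta(1-\beta)|x-y|^2}{2((1-\beta)a+\beta b)}\right).\tag{5}$$

**Lemma 1.** *For the standard rule and any target, the stationary probability $A_i=\iint F_i$ of a move at stage $i$ satisfies*
$$A_i\le\prod_{1\le j<i/2}\ \prod_\lambda\frac{2\sqrt\lambda}{1+\lambda},$$
*where $\lambda$ runs over the $d$ eigenvalues of $(C^j)^{-1}C^{i-j}$.*

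**Proof:** Take $\beta=1/2$ in (4). Diagonalize $C^j$ and $C^{i-j}$ simultaneously and apply the one-dimensional form of (5) in each coordinate. The $j$th integral is at most $\prod_\lambda(2\sqrt\lambda/(1+\lambda))^{1/2}$, and the $(i-j)$th has the same bound. Finally, $\iint\sqrt{\pi(x)\pi(y)}\,q_i(x,y)\,dx\,dy\le1$. □

For instance, take $C^2=0.01\,C^1$, the factor used in most experiments of Haario et al. (2006), and keep scaling down. Then $A_i\le(0.2/1.01)^d$ for every $i\ge3$. In dimension 10 this is below $10^{-7}$, whatever the target.

## 3 Adaptation

DRAM generates $X_n$ from $X_{n-1}$ by a DR step with covariances $C^i=\gamma_iC_n$. Here $\gamma_1=1$, the other $\gamma_i>0$ are fixed, and
$$C_n=\begin{cases}C_0,&n\le n_0,\\ s_d\operatorname{Cov}(X_0,\dots,X_{n-1})+s_d\varepsilon I_d,&n>n_0,\end{cases}$$
with $C_0$ positive definite, $s_d=2.4^2/d$ and $\varepsilon>0$. Let $Q_C$ be the DR kernel with covariances $\gamma_iC$, and put $C_*=s_d(\operatorname{Cov}_\pi+\varepsilon I_d)$.

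The next lemma uses the martingale method of Andrieu and Moulines (2006). We give the proof because we need it for any number of stages.

**Lemma 2.** *Suppose that $\pi$ vanishes outside a bounded set $S$ and is bounded above and away from zero on $S$. Let $X_0\in S$. Under either rule, for every bounded measurable $f$,*
$$\lim_{N\to\infty}N\,E\Big(\frac1N\sum_{n=0}^{N-1}f(X_n)-\pi(f)\Big)^2=v(f,Q_{C_*}).$$

**Proof:** In this proof the constants $a,A>0$ may depend on $f$, the target and all parameters of the algorithm. The matrices $C_n$ and $C_*$ lie in a fixed compact convex set of positive definite matrices, and $\|C_{n+1}-C_n\|\le A/n$.

On this set, each $q_i(x,y)$ and its Lipschitz constant in $C$ are at most $Ae^{-a|x-y|^2}$. By induction in (2), $D_i$, $N_i$ and their Lipschitz constants are at most $A\exp(-a\operatorname{diam}\{y_0,\dots,y_i\}^2)$. Integrating and dividing by $\pi(x)$ gives
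$$\sup_{x\in S}\|Q_C(x,\cdot)-Q_{C'}(x,\cdot)\|_{TV}\le A\|C-C'\|.$$
The first stage gives $Q_C(x,\cdot)\ge a\pi$. Therefore $\|Q_C^ng\|_\infty\le(1-a)^n\|g\|_\infty$ whenever $\pi(g)=0$.

Assume $\pi(f)=0$ and put $u_C=\sum_{n\ge0}Q_C^nf$. These functions are uniformly bounded. They are also Lipschitz in $C$ in the supremum norm, since $(I-Q_C)(u_C-u_{C'})=(Q_C-Q_{C'})u_{C'}$. From $f=u_C-Q_Cu_C$ and summation by parts,
$$\sum_{n=0}^{N-1}f(X_n)=\sum_{n=1}^N\big[u_{C_n}(X_n)-Q_{C_n}u_{C_n}(X_{n-1})\big]+O(\log N),$$
with a deterministic bound on the remainder.

The sum on the right is a martingale with bounded increments. This proves the strong law for bounded functions, and in particular $C_n\to C_*$ almost surely. The $n$th increment has conditional variance $V_{C_n}(X_{n-1})$, where $V_C=Q_C(u_C^2)-(Q_Cu_C)^2$ is bounded and Lipschitz in $C$. By the strong law and bounded convergence, the required limit is $\pi(V_{C_*})=v(f,Q_{C_*})$. □

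For such targets, the worst-case integrated autocorrelation time of DRAM is therefore $\tau(Q_{C_*})$. We measure its cost per effective sample by $T(Q_{C_*})\tau(Q_{C_*})$.

## 4 Scales and schedules

From now on $R=e^L$, where $L\ge3$ is an integer. The letter $a$ denotes positive constants that may change from line to line. They depend only on $d$ unless we say otherwise.

**Definition 1.** A target $\pi$ is *$(R,p)$-multiscale* if $\pi(|x|\le1/R)\ge p$ and $\pi(|x|\ge1/2)\ge p$.

For $2\le t\le L$ consider
$$f_t(x)=1\wedge(2-e^t|x|)_+ .$$
This function equals 1 on the first set of Definition 1 and 0 on the second. Hence $\operatorname{Var}_\pi f_t\ge p/2$, and
$$\tau(Q)\ge\frac p{2\,\mathcal E(f_t)}.\tag{6}$$
The function $f_t$ is $e^t$-Lipschitz and vanishes for $|x|\ge2e^{-t}$. Since $F_i$ is symmetric, we get
$$\mathcal E_i(f_t)\le\frac{e^{2t}}2\iint F_i(x,y)|x-y|^2\,dx\,dy,\qquad \mathcal E_i(f_t)\le\iint_{|x|\le2e^{-t}}F_i(x,y)\,dx\,dy.\tag{7}$$

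For spherical proposals we write $C^i=e^{-2h_i}I_d$ and call $h_i$ the *depth* of stage $i$. Its *defect* is
$$\Delta_i=\sum_{1\le j<i/2}|h_j-h_{i-j}|.$$
The defect vanishes exactly when $h_1,\dots,h_{i-1}$ is a palindrome. Lemma 1 suggests that a new scale should be introduced only after such a prefix.

Let $2^{\nu(i)}$ be the largest power of two dividing $i$. The *ruler schedule* is $\gamma_i=\gamma^{\nu(i)}$, that is,
$$1,\ \gamma,\ 1,\ \gamma^2,\ 1,\ \gamma,\ 1,\ \gamma^3,\ \dots$$
It introduces $\gamma^l$ at stage $2^l$, with zero defect.

The count for exact palindromes has a counterpart in string matching. A palindromic prefix of a palindrome is also a suffix of it. Hancart (1993) showed that in a word of length $m$, at most $1+\log_2m$ different letters can follow those prefixes that are suffixes of a given prefix. This does not settle our problem, because a schedule could accept moderate defects in exchange for many more scales. We show next that such a trade never improves the exponent.

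## 5 Lower bounds

This section concerns the standard rule. For spherical proposals define
$$H_i=\max_{j\le i}h_j,\qquad c_i(t)=\max\{d(t-h_i+\Delta_i),\ 2(H_i-t)\}.$$
Note that $c_i(t)\ge0$.

**Lemma 3.** *For any target, any depths and $2\le t\le L$,*
$$\mathcal E_i(f_t)\le aL^{dm}\exp\big(-(1-1/L)\,c_i(t)\big),$$
*where $a$ depends only on $d$ and $m$.*

**Proof:** Use (4) and (5) with $\beta=1/L$, so that $\beta(1-\beta)\ge1/(2L)$. For positive $b,b'$ we have
$$((1-\beta)b+\beta b')((1-\beta)b'+\beta b)\ge\beta(1-\beta)(b\vee b')^2.$$
The product of the prefactors in (5) for $j$ and $i-j$ is therefore at most $(2L)^{d/2}e^{-d|h_j-h_{i-j}|}$. The prefactor for $j=i/2$, if present, is 1.

Let $\eta$ be the largest of the numbers $h_i$ and $h_j\wedge h_{i-j}$, $1\le j<i$. Then
$$\eta\ge h_i,\qquad\eta+\Delta_i\ge H_i.\tag{8}$$
At least one of the exponentials in (5) or in $q_i$ is bounded by $\exp(-e^{2\eta}|x-y|^2/(4L))$, and the others are at most 1. Let $\varphi$ be the density of $N(0,2Le^{-2\eta}I_d)$. We obtain
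$$F_i(x,y)\le M\,\pi(x)^\beta\pi(y)^{1-\beta}\varphi(x-y),\qquad M=(2L)^{d(i+1)/4}e^{-d(\Delta_i+\eta-h_i)}.$$

Since $\pi(x)^\beta\pi(y)^{1-\beta}\le\beta\pi(x)+(1-\beta)\pi(y)$, the first bound in (7) gives
$$\mathcal E_i(f_t)\le M\,dL\,e^{-2(\eta-t)}\le aL^{dm}e^{-2(H_i-t)}.$$
Here we used (8), $d\ge2$ and $d(m+1)/4+1\le dm$.

Let $B=\{|x|\le2e^{-t}\}$. The second bound in (7) and Hölder's inequality give
$$\mathcal E_i(f_t)\le M\Big(\iint_{x\in B}\pi(y)\varphi(x-y)\,dx\,dy\Big)^{1-\beta}\le aMe^{-(1-\beta)d(t-\eta)}.$$
As $\Delta_i+\eta-h_i\ge0$, this is at most $aL^{dm}e^{-(1-\beta)d(t-h_i+\Delta_i)}$. The claim follows by choosing the estimate that corresponds to the larger term in $c_i(t)$. □

The next lemma is the main combinatorial step. It uses residue classes as in proofs of the periodicity theorem of Fine and Wilf (1965). The point is that each defect is charged only once.

**Lemma 4.** *For any real numbers $h_1,\dots,h_m$ and $2\le n\le m$,*
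$$\max_{i<n}\,(h_i-\Delta_i)\le\max_{i\le n/2}(h_i-\Delta_i)+\Delta_n.$$

**Proof:** Fix $i$ with $n/2<i<n$. Put $r=n-i$, and let $i^*\in\{1,\dots,r\}$ be congruent to $i$ modulo $r$. Since $i^*<n/2$, it suffices to prove
$$|h_i-h_{i^*}|+\Delta_{i^*}\le\Delta_i+\Delta_n.\tag{9}$$

Form a graph on $\{1,\dots,n-1\}$ by joining two distinct vertices $j,j'$ when $j+j'$ equals $i$ or $n$. Give this edge length $|h_j-h_{j'}|$. The total length is $\Delta_i+\Delta_n$.

For $1\le j<i$, the walk $j\to i-j\to n-(i-j)=j+r$ connects $j$ to $j+r$, where a step may be trivial. Thus any two vertices that are congruent modulo $r$ are connected.

The ends of each edge sum to $i^*$ modulo $r$. Hence no edge leaves any of the sets
$$V_j=\{\text{vertices congruent to }j\text{ or }i^*-j\text{ modulo }r\},\qquad 0\le j<i^*/2 .$$
These sets are disjoint because $i^*\le r$.

The set $V_0$ contains a simple path from $i$ to $i^*$. For $j\ge1$, the vertex $j$ is joined to $i-j$, which is congruent to $i^*-j$. So $V_j$ contains a simple path from $j$ to $i^*-j$. These paths share no edges, and the triangle inequality along them gives (9). □

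**Lemma 5.** *Suppose that $\min_ic_i(t)\le\kappa$ for all $t\in[2,L]$. Then*
$$\kappa\ge\theta_k\,\big(L-(2\vee h_1)\big),\qquad k=\lfloor\log_2m\rfloor.$$
*If $h_1\le\dots\le h_m$, the same holds with $k=1$.*

**Proof:** Put $w=\kappa/d+\kappa/2$, so that $\kappa/\theta_k=\kappa/d+kw$. Put $P_j=2\vee\max_{i\le j}(h_i-\Delta_i)$, so that $P_1=2\vee h_1$.

The hypothesis at $t=L$ gives $P_m+\kappa/d\ge L$. Let $n$ be the least index with $P_n+\kappa/d\ge L$. It suffices to prove $P_n\le P_1+kw$, and we may assume $n\ge2$.

Let $2\le j\le n$ and $P_{j-1}+\kappa/d<t\le L$. Every $i<j$ has $c_i(t)>\kappa$. Hence some $i\ge j$ has $c_i(t)\le\kappa$, which gives $h_j\le H_i\le t+\kappa/2$. Letting $t$ decrease, we get
$$h_j\le P_{j-1}+w.\tag{10}$$
By Lemma 4, $P_{j-1}\le P_{\lfloor j/2\rfloor}+\Delta_j$. Thus $h_j-\Delta_j\le P_{\lfloor j/2\rfloor}+w$. Since $P$ is non-decreasing,
$$P_j\le P_{\lfloor j/2\rfloor}+w,\qquad2\le j\le n.$$
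Iteration gives $P_n\le P_1+w\lfloor\log_2n\rfloor$.

If the depths are non-decreasing, then $\Delta_n\ge h_{n-1}-h_1$. It follows that $P_{n-1}\le2\vee h_{n-1}\le P_1+\Delta_n$. By the minimality of $n$ and (10), $P_n=h_n-\Delta_n\le P_1+w$. □

We can now bound the efficiency of every choice of scale factors.

**Theorem 6.** *Let $\pi$ be $(R,p)$-multiscale. Let $Q$ be the $m$-stage DR kernel with the standard rule and covariances $\gamma_i\sigma^2I_d$, where $\gamma_1=1$. Then*
$$\tau(Q)\ge a\,p\,L^{-dm}\big((\sigma\wedge1)R\big)^{\theta_k},\qquad k=\lfloor\log_2m\rfloor,$$
*where $a$ depends only on $d$ and $m$. If $\gamma_1\ge\dots\ge\gamma_m$, the bound holds with $k=1$.*

**Proof:** Choose $t\in[2,L]$ maximizing $\min_ic_i(t)$, and call the maximum $\kappa$. Since $\kappa\ge0$, Lemma 5 gives
$$(1-1/L)\kappa\ge\theta_k\big(L-3-(h_1)_+\big).$$
Also $e^{-(h_1)_+}=\sigma\wedge1$. Sum the bound of Lemma 3 over $i$ and apply (6). □

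Theorem 6 is intended for fixed $m$. The next result is uniform in $m$ and does not require proportional covariances.

**Theorem 7.** *There is $L_0=L_0(d)$ with the following property. Let $\pi$ be $(R,p)$-multiscale with $L\ge L_0$. For the standard rule, any $m$, and any positive definite $C^1,\dots,C^m$,*
$$T(Q)\,\tau(Q)\ge p\,e^{\sqrt L/5}.$$

**Proof:** Now let $e^{-2h_i}$ be the largest eigenvalue of $C^i$. Put $\delta_i=\max_{j<i}|h_j-h_{i-j}|$, with $\delta_1=0$.

If all eigenvalues of $(C^j)^{-1}C^{i-j}$ lie in $[e^{-2r},e^{2r}]$, then $e^{-2r}C^j\le C^{i-j}\le e^{2r}C^j$, and so $|h_j-h_{i-j}|\le r$. Since $2\sqrt\lambda/(1+\lambda)=1/\cosh(\frac12\log\lambda)$, Lemma 1 gives
$$\mathcal E_i(f_t)\le A_i/2\le e^{-\delta_i}.$$
By (3) and (7), we also have $\mathcal E_i(f_t)\le(d/2)e^{-2(h_i-t)}$ and $\mathcal E_i(f_t)\le2e^{-(t-h_i)}$. For the last bound, project the proposal onto a leading eigenvector of $C^i$. Altogether,
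$$\mathcal E_i(f_t)\le d\exp\big(-\max\{\delta_i,|h_i-t|\}\big).\tag{11}$$

Set $k=\lfloor0.3\sqrt L\rfloor$ and $u=0.41\sqrt L$. Call stage $i$ *good* if $\delta_i\le u$. Suppose that $i<j<n$ are good and lie in one block $[2^l,2^{l+1})$. Then $i+j>n$, so the five numbers
$$i,\quad n-i,\quad i+j-n,\quad n-j,\quad j$$
are positive. Their consecutive sums are $n,j,i,n$. Therefore $|h_i-h_j|\le4u$.

Thus in each block, the depths of all good stages except the last lie in an interval of length $4u$. The points within distance $u$ of a good depth from that block have measure at most $6u+2u=8u$.

The stages $i<2^k$ form at most $k$ blocks, and $8uk\le0.984L<L-2$ for large $L$. By (11), there is therefore a $t\in[2,L]$ with $\mathcal E_i(f_t)\le de^{-u}$ for all $i<2^k$.

By Markov's inequality, a stationary step reaches stage $2^k$ with probability at most $2^{-k}T(Q)$. This bounds the total contribution of the remaining stages. As $T(Q)\ge1$,
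$$\mathcal E(f_t)\le T(Q)\big(d\,2^ke^{-u}+2^{-k}\big)\le\tfrac12T(Q)\,e^{-\sqrt L/5}$$
for large $L$, because $0.207<0.3\log2<0.208$. Now apply (6). □

**Remark.** DR commutes with affine changes of variables. Theorem 6 thus applies to multiples of any covariance matrix, with ellipsoids in Definition 1. Theorem 7 also covers kernels whose higher stages have been tuned separately, for example by pilot runs, as suggested in the conclusions of Haario et al. (2006).

## 6 An example

Let $\omega$ be the volume of the unit ball, and define
$$\pi_R(x)=Z^{-1}(|x|\vee R^{-1})^{-d}\,\mathbf 1\{|x|\le1\},\qquad Z=\omega(1+dL).$$
This density is unimodal and spreads its mass evenly over $\log|x|\in[-L,0]$. It is bounded and has bounded support, as required by the ergodicity theorem of Haario et al. (2006). It satisfies the assumptions of Lemma 2 and is $(R,p)$-multiscale with $p=1/(1+dL)$.

We run DRAM with any $\varepsilon\in(0,1]$. By symmetry, $C_*=\sigma^2I_d$. The mean of $|x|^2$ lies between $p/4$ and 1, so the first depth $h_1=-\log\sigma$ satisfies
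$$-1\le h_1\le\tfrac12\log L+a.\tag{12}$$
All bounds below are uniform in $\varepsilon$.

### 6.1 A ladder of scales

**Lemma 8.** *There is a constant $a_1=a_1(d)\ge4$ with the following property. Let $k\ge0$ and*
$$\kappa\ge\max\{\theta_k(L+1),\ \log L+a_1\}.$$
*Put $w=\kappa/d+\kappa/2$ and $\gamma=e^{-2w}$. Suppose that DRAM on $\pi_R$ uses either*

(i) *the standard rule, with $m\ge2^k$ and $\gamma_i=\gamma^{\nu(i)}$ for $i\le2^k$, or*

(ii) *the same-order rule, with $m\ge k+1$ and $\gamma_i=\gamma^{i-1}$ for $i\le k+1$.*

*Then $\tau\le aL^3e^\kappa$.*

**Proof:** Write $\pi=\pi_R$ and $g_l=h_1+lw$. For $t=0,\dots,L$, let $B_t$ be the ball $\{|x|\le e^{-t}\}$ and $U_t$ the uniform distribution on it. On $B_t$ we have $\pi\ge e^{dt}/Z$.

The intervals $[g_l-\kappa/2,\,g_l+\kappa/d]$, $0\le l\le k$, are adjacent. Their union is $[h_1-\kappa/2,\,h_1+\kappa/\theta_k]$, which contains $[0,L]$ by (12) if $a_1$ is large enough. Fix $t$ and choose $l$ whose interval contains it. Let $i$ be the first stage of depth $g_l$, so that $i=2^l$ in case (i) and $i=l+1$ in case (ii).

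*Step 1: stage $i$ behaves like a Metropolis step on $B_t$.* We claim that
$$F_i(x,y)\ge\tfrac12(\pi(x)\wedge\pi(y))\,q_i(x,y),\qquad x,y\in B_t.\tag{13}$$
This is clear for $l=0$. Let $l\ge1$, so that $t\ge g_{l-1}+\kappa/d$.

Put $G_x(z)=\prod_{j<i}q_j(x,z_j)$ for $z=(z_1,\dots,z_{i-1})$. In case (i) the first $i-1$ covariances form a palindrome, so $G_y$ is unchanged when $z$ is reversed. In both cases, therefore,
$$D_i(x,z,y)=\pi(x)q_i(x,y)G_x(z)\rho(z),\qquad N_i(x,z,y)=\pi(y)q_i(x,y)G_y(z)\rho'(z).$$
Here $\rho$ and $\rho'$ are the probabilities of rejecting the first $i-1$ candidates on the forward and backward paths. It follows that
$$\frac{F_i(x,y)}{(\pi(x)\wedge\pi(y))q_i(x,y)}\ge\int G_x\wedge G_y-\int G_x(1-\rho)-\int G_y(1-\rho').\tag{14}$$

Before stage $i$, the depth $g_{l-1-r}$ occurs at most $2^r$ times. Since $e^{-w}\le1/4$,
$$\sum_{j<i}e^{h_j}\le2e^{g_{l-1}},\qquad\sum_{j<i}e^{dh_j}\le2e^{dg_{l-1}}.$$
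The total variation distance between $q_j(x,\cdot)$ and $q_j(y,\cdot)$ is at most $|x-y|e^{h_j}/2\le e^{h_j-t}$. So the first integral in (14) is at least $1-2e^{-\kappa/d}$.

The second integral is the probability that a step from $x$ is accepted before stage $i$. By (3) it is at most
$$\frac1{\pi(x)}\sum_{j<i}\sup q_j\le Ze^{-dt}\sum_{j<i}e^{dh_j}\le2Ze^{-\kappa}.$$
The third integral is the corresponding probability for $y$, and has the same bound. Since $Z\le aL$, (13) follows if $a_1$ is large enough.

*Step 2: the variance on one ball.* Put $s=e^{-g_l}$ and $n=\lceil2e^{-t}/s\rceil$. Divide the segment from $x$ to $y$ into $n$ equal parts and use the Cauchy-Schwarz inequality. The map from $(x,y)$ to the ends of a given part has Jacobian $n^{-d}$. Hence
$$\iint_{B_t\times B_t}(f(x)-f(y))^2\le n^{d+2}\iint_{B_t\times B_t,\ |x-y|\le s}(f(x)-f(y))^2 .$$
On the last domain, (13) gives $F_i\ge aZ^{-1}e^{dt}s^{-d}$. Consequently,
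$$\operatorname{Var}_{U_t}f\le aZ\,n^{d+2}(se^t)^d\,\mathcal E(f).$$
If $n=1$, then $n^{d+2}(se^t)^d=e^{d(t-g_l)}\le e^\kappa$. Otherwise $n\le4e^{-t}/s$, and the same quantity is at most $ae^{2(g_l-t)}\le ae^\kappa$. Thus
$$V:=\max_t\operatorname{Var}_{U_t}f\le aLe^\kappa\,\mathcal E(f).$$

*Step 3: combining the balls.* Since $U_{t+1}\le e^dU_t$, we have $(U_{t+1}(f)-U_t(f))^2\le e^dV$. Therefore $U_t\big((f-U_0(f))^2\big)\le aL^2V$ for all $t$. Finally, $\pi\le(a/L)\sum_{t=0}^LU_t$. This gives
$$\operatorname{Var}_\pi f\le aL^2V\le aL^3e^\kappa\,\mathcal E(f),$$
and the claim follows from $\tau\le2/\operatorname{gap}$. □

### 6.2 A fixed number of stages

**Theorem 9.** *Fix $d\ge2$ and $m\ge1$. As $R\to\infty$, the infimum over the scale factors of the worst-case integrated autocorrelation time of $m$-stage DRAM on $\pi_R$ is $R^{\theta_k+o(1)}$, where*

(i) *$k=\lfloor\log_2m\rfloor$ for the standard rule, and a ruler schedule attains this exponent;*

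(ii) *$k=1$ for the standard rule restricted to $\gamma_1\ge\dots\ge\gamma_m$, if $m\ge2$;*

(iii) *$k=m-1$ for the same-order rule, and a geometric schedule attains this exponent.*

**Proof:** The upper bounds follow from Lemma 8 with $\kappa=\theta_k(L+1)$. In (ii) we take $\gamma_i=\gamma_2$ for $i\ge3$. The lower bounds in (i) and (ii) follow from Lemma 2, Theorem 6 and (12).

For the lower bound in (iii), inequalities (3) and (7) give
$$\mathcal E_i(f_t)\le a\exp\big(-\max\{d(t-h_i),2(h_i-t)\}\big).$$
Let $\kappa=\max_{t\in[2,L]}\min_i\max\{d(t-h_i),2(h_i-t)\}$. The $m$ intervals $[h_i-\kappa/2,\,h_i+\kappa/d]$ cover $[2,L]$, and the first of them ends at $h_1+\kappa/d$. Hence
$$L-(2\vee h_1)\le\kappa/d+(m-1)(\kappa/d+\kappa/2)=\kappa/\theta_{m-1}.$$
Now use (6) and (12). □

**Table 1** The optimal exponent of $R$ in dimension $d=2$

| Number of stages $m$ | 1 | 2 | 3 | 4 | 8 | 16 |
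|---|---|---|---|---|---|---|
| Standard rule, non-increasing factors | 2 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| Standard rule, any factors | 2 | 2/3 | 2/3 | 2/5 | 2/7 | 2/9 |
| Same-order rule | 2 | 2/3 | 2/5 | 2/7 | 2/15 | 2/31 |

### 6.3 The cost of an effective sample

**Theorem 10.** *Fix $d\ge2$ and let $L=\log R$ be large enough. For DRAM on $\pi_R$ with the standard rule,*
$$e^{\sqrt L/6}\le\inf_{m,\,\gamma_2,\dots,\gamma_m}T\tau\le e^{3\sqrt L}.$$
*With the same-order rule, the infimum is at most $aL^5$.*

**Proof:** The lower bound is Theorem 7 with $p=1/(1+dL)$.

For the upper bounds, note that $1/(k+1)\le\theta_k\le2/k$ for $k\ge1$. Under the standard rule take $k=\lceil\sqrt L\rceil$, $m=2^k$ and $\kappa=\theta_k(L+1)$. Lemma 8 applies for large $L$. Since $T\le m$, it gives
$$T\tau\le aL^3\exp\big((2+\log2)\sqrt L\big)\le e^{3\sqrt L}.$$
Under the same-order rule take $k=L$, $m=L+1$ and $\kappa=\log L+a_1$. Then $T\le L+1$ and $\tau\le aL^4$. □

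**Remark.** Suppose instead that one of these $L+1$ scales is chosen uniformly at random and a single Metropolis step is made. Then (13) holds with $1/(L+1)$ in place of $1/2$, and Steps 2 and 3 again give a cost of at most $aL^5$. On $\pi_R$, therefore, random mixing beats every tuning of standard DRAM by more than any power of $\log R$.

## 7 Conclusions

Under the standard rule, a DR stage is effective only if the preceding covariances nearly form a palindrome. In the sense of Theorems 6 and 9, this limits $m$ stages to $1+\lfloor\log_2m\rfloor$ scales, and adapting the first covariance does not lift the limit.

The results support the two-stage sampler that Haario et al. (2006) tested. On our example the second stage lowers the exponent from $d$ to $2d/(d+4)$, and no fixed number of further decreasing stages lowers it again. A user who wants more scales should use a ruler schedule or, better, change the backward path.

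We have not determined the constant in $\exp(\Theta(\sqrt{\log R}))$, nor the exact exponents for $d=1$ or for covariances that are not proportional. Proposals that are recentred or rescaled using the rejected candidates also lie outside our bounds.
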